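\documentclass[11pt,a4paper]{article}
\usepackage[body={154mm,229mm},top=34mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ymin}{Y^{\min}}
\newcommand{\Vol}{\mathrm{Vol}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{A Short Proof of the BSDE Representation for\\
Optimal Liquidation with Conditions on Minimum Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the liquidation model of Aksu, Popier and Sezer, trading may be suspended at random times and the position has to be closed only on a given event. Because of permanent price impact, the associated backward stochastic differential equation (BSDE) has a non-monotone driver and a terminal value in $[-K,\infty]$. We give a short, self-contained proof of their main result: among the supersolutions that are bounded from below there is a minimal one, it has a limit at the terminal time, and it determines the value function and the optimal strategy. We keep their bound on the market volume and the left-continuity of the filtration at the terminal time. Their liquidity condition is weakened to the existence of strategies with finite expected cost.

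The original proof uses convexity for quadratic costs, and PDE regularity in a Markovian model for other powers. Ours uses neither, and covers every power greater than one without a Markov assumption. We admit all strategies with finite expected cost. The arXiv version of the original requires a moment of order greater than one, and we show by an example that the formula for the value can fail under that requirement.
\end{abstract}

\section{Introduction}

An investor who sells a position over $[0,T]$ in the Almgren--Chriss framework \cite{AC} has to finish by time $T$, whatever happens to the price. Aksu, Popier and Sezer \cite{APS} study orders that react to a low price: a process $I$ with values in $\{0,1\}$ switches trading on and off, and full liquidation is demanded only on an event $\bm S$. If $Q$ is the position, $\Vol$ the market volume and $a=I\,\Vol$, the investor minimizes
\begin{equation}\label{e:problem}
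\E\left[\int_0^T \frac{|Q'_s|^r}{a_s^{r-1}}\,ds+\xi|Q_T|^r\right],
\qquad \xi=\infty\cdot\one_{\bm S}-K\one_{\bm S^c}.
\end{equation}
Here $r>1$, and $K>0$ measures the permanent price impact. With $p$ the H\"older conjugate of $r$, the corresponding backward stochastic differential equation (BSDE) is
\begin{equation}\label{e:bsde}
dY_s=(r-1)a_s|Y_s|^p\,ds+dM_s,\qquad Y_T=\xi .
\end{equation}

The main result of \cite{APS} is that the minimal supersolution of \eqref{e:bsde} exists and solves \eqref{e:problem}. It assumes an upper bound on the volume, some liquidity near $T$, and left-continuity of the filtration at $T$. Existence is Proposition 3.2 there.\footnote{All statements about \cite{APS} refer to its arXiv version of August 2023. Our $r$ is its $\widehat p$, and its process $\mathrm{vol}$ is $(r-1)a$.} Its proof uses the existence, comparison and stability theorems for monotone BSDE, the a priori estimate and minimality argument of Kruse and Popier \cite{KP}, and an adaptation of \cite{P16} for the limit at $T$. The control problem is then solved by convexity when $r=2$ \cite[Proposition 3.3]{APS}. For other $r$ it is solved in a stochastic volatility model, through viscosity solutions and parabolic regularity \cite[Section 4]{APS}.

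The present proof treats the equation and the control problem together. A contraction gives a solution $Y^n$ with terminal value $\xi\wedge n$. Each supersolution $Y$ defines a feedback strategy $Q^Y$. Writing $J_t$ for the conditional cost from a unit position at time $t$, we obtain from Young's inequality and Fatou's lemma that
\begin{equation}\label{e:two}
Y^n_t\le J_t(Q)\quad\text{for every admissible }Q,
\qquad
J_t(Q^Y)\le Y_t\quad\text{for every supersolution }Y.
\end{equation}
These two inequalities show that $Y^n$ increases, that its limit is finite, that the limit is minimal, and that its feedback is optimal. They therefore replace the comparison theorem, the a priori estimate, the minimality argument and both verification arguments. Young's inequality holds for either sign of $Y$, so convexity of the cost plays no role and no PDE is needed. Beyond the contraction principle we use only textbook martingale theory and It\^o's formula.

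The ingredients have precedents for nonnegative terminal values. The closest is the work of Schied \cite[proof of Proposition 4.4]{Sch}, who writes the excess cost as a remainder in Young's inequality, in a Markovian problem with $r\ge2$ solved by superprocesses. Ankirchner, Jeanblanc and Kruse \cite{AJK} obtain minimality from the control problem when $\xi\equiv\infty$. For quadratic costs, general supersolutions are used by Bank and Vo\ss{} \cite{BV}, and a Fatou argument like ours appears in \cite[Lemma 2.5]{AKPP}. Truncating $\xi$, and finding the limit at $T$ through a convex function of the solution, are ideas from \cite{P06,P16}. The lower barrier $z$ used below comes from \cite{APS}. Our contribution is to notice that \eqref{e:two} holds for signed $Y$ and every $r>1$, and to build the whole proof on it.

Section \ref{s:def} fixes the control problem. Section \ref{s:bsde} states and proves the result (Theorem \ref{t:main}), and applies it to the four price conditions of \cite{APS}. We correct the original statement in one respect: admissible strategies need only a first moment of the cost. Section \ref{s:adm} shows that the statement is false in general with the higher moment required in \cite{APS}.

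\section{Definitions}\label{s:def}

Let $(\Omega,\F,(\F_t),\PP)$ be a filtered probability space satisfying the usual conditions, and write $\E_t=\E[\,\cdot\mid\F_t]$. Fix $K>0$ and $p,r>1$ with $1/p+1/r=1$. Thus $(p-1)(r-1)=1$ and $p(r-1)=r$. Put
\[
\phi(y)=\sgn(y)|y|^{p-1}.
\]
The terminal weight $\xi$ is any $\F_T$-measurable variable with values in $[-K,\infty]$. The process $a$ is progressively measurable and $0\le a\le\bar a$, where $\bar a\in L^1(0,T)$ is deterministic.

A \emph{strategy} from $(t,q)\in[0,T)\times\mathbb R$ is a process $Q_s=q+\int_t^sQ'_u\,du$, $s\in[t,T]$, with $Q'$ progressively measurable and almost surely integrable. Its running cost is
\[
R_s=\int_t^s\frac{|Q'_u|^r}{a_u^{r-1}}\,du ,
\]
where $0/0=0$ and $x/0=\infty$ for $x>0$. A finite running cost thus forces $Q'=0$ almost everywhere on $\{a=0\}$.

\begin{definition}
The set $\A(t,q)$ of admissible strategies consists of the strategies from $(t,q)$ with $\E_tR_T<\infty$ almost surely. With the convention $\infty\cdot0=0$, set
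\[
J_t(Q)=\E_t\big[R_T+\xi|Q_T|^r\big],\qquad V(t,q)=\essinf_{Q\in\A(t,q)}J_t(Q).
\]
We write $J^n_t$ for the cost with $\xi\wedge n$ in place of $\xi$.
\end{definition}

For $Q\in\A(t,q)$, H\"older's inequality gives
\begin{equation}\label{e:holder}
\sup_{t\le s\le T}|Q_s-q|^r\le\Big(\int_0^T\bar a_s\,ds\Big)^{r-1}R_T .
\end{equation}
Hence $J_t(Q)$ is well defined in $(-\infty,\infty]$. If it is finite, then $Q_T=0$ almost surely on $\{\xi=\infty\}$, which is the liquidation constraint.

\section{BSDE Analysis}\label{s:bsde}

\begin{definition}
A \emph{supersolution} of \eqref{e:bsde} is a real c\`adl\`ag adapted process $Y$ on $[0,T)$, bounded from below by a constant, such that
\[
M_s=Y_s-Y_0-(r-1)\int_0^sa_u|Y_u|^p\,du
\]
is a local martingale on $[0,T)$ and $\liminf_{s\uparrow T}Y_s\ge\xi$ almost surely. It is \emph{minimal} if it lies below every other supersolution.
\end{definition}

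\begin{assumption}\label{a:vol}
$K^{p-1}\int_0^T\bar a_s\,ds<1$.
\end{assumption}

\begin{assumption}\label{a:finite}
For each $t<T$, some strategy from $(t,1)$ has $\E[R_T+\xi^+|Q_T|^r]<\infty$.
\end{assumption}

Both follow from the hypotheses of \cite{APS}. The two alternatives of \cite[Assumption 1]{APS} are the cases $\bar a=a$ and $\bar a$ constant of Assumption \ref{a:vol}. The liquidity condition \cite[Assumption 2]{APS} is $\E\int_{T-\epsilon}^Ta_s^{(1-r)\varsigma}ds<\infty$ for some $\epsilon>0$ and $\varsigma>1$. It implies
\begin{equation}\label{e:liquid}
\E\int_{T-\epsilon}^T\one_{\{a_s>0\}}\,a_s^{1-r}\,ds<\infty,
\qquad a>0\text{ a.e.\ on }[T-\epsilon,T]\times\{\xi>0\}.
\end{equation}
Under \eqref{e:liquid}, put $t'=t\vee(T-\epsilon)$ and $Q'_s=-\one_{\{s\ge t',\,a_s>0\}}/(T-t')$. This strategy from $(t,1)$ has $\E R_T<\infty$ and $Q_T=0$ on $\{\xi>0\}$, so Assumption \ref{a:finite} holds. For bounded $\xi$ it always holds, since one may take $Q'=0$.

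\begin{theorem}\label{t:main}
Let $r>1$. Suppose that Assumptions \ref{a:vol} and \ref{a:finite} hold and that $\F_{T-}=\F_T$.
\begin{enumerate}
\item The BSDE \eqref{e:bsde} has a minimal supersolution $\Ymin$. Its martingale part is a true martingale on $[0,T)$, and $\lim_{s\uparrow T}\Ymin_s$ exists almost surely in $(-\infty,\infty]$.
\item For all $t<T$ and $q\in\mathbb R$ we have $V(t,q)=\Ymin_t|q|^r$. The unique optimal strategy in $\A(t,q)$ is
\[
Q^*_s=q\exp\Big(-\int_t^sa_u\,\phi(\Ymin_u)\,du\Big),\qquad t\le s<T,
\]
extended to $T$ by continuity. It is bounded, has finite expected cost, and satisfies $Q^*_T=0$ on $\{\xi=\infty\}$.
\end{enumerate}
\end{theorem}

The theorem follows from two lemmas, one for each inequality in \eqref{e:two}.

\subsection{Comparison of solutions with costs}

Let $Y$ have the dynamics in \eqref{e:bsde}, and let $Q$ be a strategy from $(t,q)$ with $R_s<\infty$. Since $|Q|^r$ is absolutely continuous, the product rule gives
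\begin{equation}\label{e:identity}
Y_s|Q_s|^r+R_s=Y_t|q|^r+\int_t^sD_u(Y,Q)\,du+\int_t^s|Q_u|^r\,dM_u .
\end{equation}
Here, writing $Q'=av$ (with $v=0$ where $a=0$) and $w=Y\sgn(Q)|Q|^{r-1}$,
\[
D(Y,Q)=a\big(|v|^r+r\,vw+(r-1)|w|^p\big).
\]
By Young's inequality the bracket is nonnegative for all real $v,w$, and it vanishes exactly when $v=-\phi(w)$. Since $\phi(w)=\phi(Y)Q$,
\begin{equation}\label{e:young}
D(Y,Q)\ge0,\qquad D(Y,Q)=0\iff Q'=-a\,\phi(Y)\,Q .
\end{equation}

\begin{lemma}\label{l:upper}
Let $Y$ be a supersolution. Then $Q^Y_s=q\exp(-\int_t^sa_u\phi(Y_u)\,du)$ extends to a bounded element of $\A(t,q)$, and $J_t(Q^Y)\le Y_t|q|^r$.
\end{lemma}

\begin{proof}
By homogeneity take $q=1$, and write $Q=Q^Y$. As $Y^-$ is bounded,
\[
Q_s=\exp\Big(\int_t^sa_u(Y_u^-)^{p-1}du\Big)\exp\Big(-\int_t^sa_u(Y_u^+)^{p-1}du\Big)
\]
is a product of two bounded, monotone, locally absolutely continuous processes on $[t,T)$. It therefore extends to a bounded strategy on $[t,T]$. For $s<T$ we have $R_s=\int_t^sa_u|Y_u|^pQ_u^r\,du<\infty$.

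By \eqref{e:identity} and \eqref{e:young}, $YQ^r+R$ is a local martingale on $[t,T)$, and it is bounded from below. Apply Fatou's lemma, first along a localizing sequence and then as $s\uparrow T$:
\[
Y_t\ge\E_t\Big[R_T+\liminf_{s\uparrow T}Y_sQ_s^r\Big].
\]
In particular $\E_tR_T<\infty$. The lower limit is at least $\xi Q_T^r$. On $\{Q_T>0\}$ this follows from the terminal condition, and on $\{Q_T=0\}$ from the boundedness of $Y^-$.
\end{proof}

Under Assumption \ref{a:vol}, the function
\[
z_t=-\Big(K^{1-p}-\int_t^T\bar a_s\,ds\Big)^{1-r}
\]
is bounded and negative on $[0,T]$. It satisfies $z'=(r-1)\bar a|z|^p$ and $z_T=-K$.

\begin{lemma}\label{l:lower}
Under Assumption \ref{a:vol}, for each $n\ge1$ there is a c\`adl\`ag adapted process $Y^n$ on $[0,T]$ with $z\le Y^n\le n$ and
\begin{equation}\label{e:bounded}
Y^n_t=\E_t\Big[\xi\wedge n-(r-1)\int_t^Ta_s|Y^n_s|^p\,ds\Big].
\end{equation}
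Every $Q\in\A(t,q)$ satisfies
\begin{equation}\label{e:excess}
J^n_t(Q)=Y^n_t|q|^r+\E_t\int_t^TD_s(Y^n,Q)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Let $f_s(y)=(r-1)a_s|(y\vee z_s)\wedge n|^p$. For some constant $L$, both $f_s$ and its Lipschitz constant are bounded by $L\bar a_s$. On the Banach space of bounded c\`adl\`ag adapted processes, consider the usual Picard map (cf.\ \cite{DE}) and the equivalent norm
\[
\Gamma(U)_t=\E_t\Big[\xi\wedge n-\int_t^Tf_s(U_s)\,ds\Big],
\qquad \|U\|=\sup_{t\le T}e^{-2L\int_t^T\bar a}\,\|U_t\|_\infty .
\]
Since $\int_t^TL\bar a_se^{2L\int_s^T\bar a}ds\le\frac12e^{2L\int_t^T\bar a}$, the map $\Gamma$ is a contraction. Let $Y^n$ be its fixed point. As $f\ge0$, we have $Y^n\le n$.

Fix $t$ and let $\sigma=\inf\{s\ge t:Y^n_s\ge z_s\}$. Then $\sigma\le T$ because $Y^n_T\ge-K$, and $Y^n_\sigma\ge z_\sigma$ by right-continuity. On $[t,\sigma)$ we have $f_s(Y^n_s)=(r-1)a_s|z_s|^p\le z'_s$. By optional stopping,
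\[
Y^n_t=\E_t\Big[Y^n_\sigma-\int_t^\sigma f_s(Y^n_s)\,ds\Big]
\ge\E_t\Big[z_\sigma-\int_t^\sigma z'_s\,ds\Big]=z_t .
\]
So the truncation in $f$ is inactive, and \eqref{e:bounded} holds.

Thus $Y^n$ has the dynamics in \eqref{e:bsde} on all of $[0,T]$, with a bounded martingale part. Stop \eqref{e:identity} at $\tau_k=\inf\{s\ge t:|Q_s|\ge k\}\wedge T$ and apply $\E_t$, which removes the stochastic integral. Almost surely $\tau_k=T$ for large $k$. By \eqref{e:holder}, the left side of \eqref{e:identity} is dominated by a constant times $1+R_T$. Conditional dominated convergence on the left and monotone convergence on the right give \eqref{e:excess}.
\end{proof}

\subsection{Solution of the BSDE and of the control problem}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Existence.} By \eqref{e:bounded}, martingale convergence and $\F_{T-}=\F_T$, we have $Y^n_s\to\xi\wedge n$ as $s\uparrow T$. So $Y^{n+1}$ is a supersolution for the terminal value $\xi\wedge n$. The two lemmas, with that terminal value and $q=1$, give
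\[
Y^n_t\le J^n_t\big(Q^{Y^{n+1}}\big)\le Y^{n+1}_t .
\]
Let $Y=\sup_nY^n\ge z$. By \eqref{e:excess} and $J^n_t\le J_t$,
\begin{equation}\label{e:below}
Y_t\le J_t(Q)\qquad\text{for all }t<T\text{ and }Q\in\A(t,1).
\end{equation}
By Assumption \ref{a:finite}, $Y_t$ is therefore integrable for $t<T$.

For $t\le s<T$, equation \eqref{e:bounded} gives
\[
\E_tY^n_s=Y^n_t+(r-1)\,\E_t\int_t^sa_u|Y^n_u|^p\,du .
\]
The positive parts of $Y^n$ increase and the negative parts are uniformly bounded. By monotone and dominated convergence, the same equation holds for $Y$. Taking expectations shows that the integral in it is integrable. Hence $Y-(r-1)\int_0^\cdot a_u|Y_u|^pdu$ is a martingale on $[0,T)$.

Replace $Y$ by its c\`adl\`ag modification; by Fubini's theorem the time integrals do not change. By right-continuity, $Y\ge Y^n$ holds at all times almost surely. So $\liminf_{s\uparrow T}Y_s\ge\xi\wedge n$ for every $n$, and $Y$ is a supersolution.

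\smallskip
\emph{Minimality and optimality.} For any supersolution $\widetilde Y$, inequality \eqref{e:below} and Lemma \ref{l:upper} with $q=1$ give
\[
Y_t\le J_t\big(Q^{\widetilde Y}\big)\le\widetilde Y_t .
\]
Both processes are right-continuous, so $Y$ is minimal. The choice $\widetilde Y=Y$ gives $J_t(Q^Y)=Y_t$. By \eqref{e:below} and homogeneity, $Q^*=Q^Y$ is optimal and $V(t,q)=Y_t|q|^r$ for $q\ne0$. For $q=0$ the same follows directly from \eqref{e:excess}. The strategy $Q^*$ is bounded by Lemma \ref{l:upper}. Its expected cost $|q|^r\E Y_t$ is finite, so $Q^*_T=0$ on $\{\xi=\infty\}$.

\smallskip
\emph{Uniqueness.} Letting $n\to\infty$ in \eqref{e:excess}, Fatou's lemma gives
\[
J_t(Q)\ge Y_t|q|^r+\E_t\int_t^TD_s(Y,Q)\,ds .
\]
An optimal $Q$ thus has $D(Y,Q)=0$ almost everywhere. It solves the linear equation in \eqref{e:young}, and so equals $Q^*$.

\smallskip
\emph{The limit at $T$.} By It\^o's formula and the convexity of $y\mapsto e^{-y}$, the process
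\[
e^{-Y_s}+(r-1)\int_0^sa_u|Y_u|^pe^{-Y_u}\,du,\qquad s<T,
\]
is a local martingale plus a nondecreasing process. It is bounded, because $e^{-y}$ and $|y|^pe^{-y}$ are bounded on $[z_0,\infty)$. Hence it is a bounded submartingale and converges almost surely as $s\uparrow T$. The integral also converges. So $e^{-Y_s}$ has a limit in $[0,\infty)$, and $Y_s$ has a limit in $(-\infty,\infty]$.
\end{proof}

\subsection{The four price conditions and the Markovian case}\label{ss:cases}

Let $a=I\,\Vol$ with $\Vol>0$, and let $\xi$ be as in \eqref{e:problem}. Given a price threshold $\ell$ and constants $b,\delta>0$, the orders of \cite[Sections 2.1 and 3.3]{APS} are as follows.
\begin{enumerate}
\item Trading is always allowed, and $\bm S$ is the event that the price ends at or above $\ell$.
\item Trading ends when the price first falls below $\ell$.
\item Trading pauses while the price is below $\ell$, and cannot resume after $T-\delta$.
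\item Trading pauses when the price falls below $\ell$ and resumes when it reaches $\ell+b$, but not after $T-\delta$.
\end{enumerate}
In the last three cases, $\bm S$ is the event that trading is still active at the end. So in all four cases $I=1$ on $[T-\delta,T)\times\bm S$. If
\[
\E\int_{T-\epsilon}^TI_s\,\Vol_s^{1-r}\,ds<\infty\qquad\text{for some }\epsilon\in(0,\delta],
\]
then \eqref{e:liquid} holds. Under Assumption \ref{a:vol} and $\F_{T-}=\F_T$, Theorem \ref{t:main} then solves all four problems for every $r>1$. This needs no random terminal time, no splitting of the horizon and no induction on the number of trading periods.

Suppose, in addition to the hypotheses of the theorem, that $a_s=a(s,X_s)$ and $\xi=\Phi(X_T)$. Here $a$ and $\Phi$ are Borel, and $X$ is a c\`adl\`ag $(\F_t)$-Markov process with a Borel transition function. By the Markov property, each iterate $\Gamma^k(0)_s$ is a Borel function of $(s,X_s)$. Passing to the limit in $k$ and then in $n$ gives a Borel function $u$ with $\Ymin_s=u(s,X_s)$ almost surely for each $s<T$. The value is then $u(t,X_t)|q|^r$, and the optimal rate is $-a(s,X_s)\phi(u(s,X_s))Q_s$. These are the control formulas of \cite[Proposition 4.2]{APS}, obtained over $\A(t,q)$ without any smoothness of $u$.

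\section{Comments on admissibility}\label{s:adm}

In \cite[Definition 2.1]{APS}, a strategy must satisfy $Q_T=0$ on $\bm S$ and
\begin{equation}\label{e:moment}
R_T-K|Q_T|^r\in L^\varrho(\Omega)\qquad\text{for some }\varrho>1 .
\end{equation}
Such a strategy lies in $\A(0,q)$. Indeed, \eqref{e:holder} and Assumption \ref{a:vol} give $K|Q_T|^r\le\theta R_T+C$ with constants $\theta<1$ and $C$. So Theorem \ref{t:main} shows that $Q^*$ does at least as well as every such strategy. Whenever $Q^*$ satisfies \eqref{e:moment}, the theorem holds for the smaller class too. This is the case for bounded $\xi$, since $\Ymin$ and the running cost of $Q^*$ are then bounded.

That $Q^*$ always satisfies \eqref{e:moment} is the only assertion of \cite[Propositions 3.2 and 3.3]{APS} that we have not retained. It is false in general, and imposing \eqref{e:moment} can even change the value.

To see this, take $T=q=1$, $r=2$, $a\equiv1$ and $0<K<1$. Let $\Omega=\{0,1,2,\dots\}$, with $\PP(\{k\})=2^{-k}/(2k^2)$ for $k\ge1$ and the remaining mass at $0$. The outcome $k\ge1$ is revealed at time $t_k=1-2^{-k}$:
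\[
\F_t=\sigma\big(\{k\}:k\ge1,\ t_k\le t\big).
\]
Let $\bm S=\{1,2,\dots\}$ and let $\xi$ be as in \eqref{e:problem}. The filtration satisfies the usual conditions, $\F_{1-}=\F_1$, and both assumptions of \cite{APS} hold.

One strategy is to wait and, if $k$ is revealed, to sell at constant speed on $[t_k,1]$. Its running cost is $2^k$ on $\{k\}$ and zero on $\{0\}$. Hence
\[
\Ymin_0=V(0,1)\le\sum_{k\ge1}\frac1{2k^2}=\frac{\pi^2}{12}<1 .
\]

Now let $Q$ satisfy $Q_1=0$ on $\bm S$ and \eqref{e:moment}. The outcomes $0$ and $k$ cannot be distinguished before $t_k$, so by continuity $Q_{t_k}(k)=Q_{t_k}(0)=:x_k$. The Cauchy--Schwarz inequality gives $R_1(k)\ge2^kx_k^2$. Therefore \eqref{e:moment} implies
\[
\sum_{k\ge1}\frac{2^{k(\varrho-1)}}{k^2}\,|x_k|^{2\varrho}<\infty .
\]
Thus $x_k\to0$, that is, $Q_1(0)=0$. The position is closed in every outcome, so its cost is at least $1$, again by the Cauchy--Schwarz inequality. Selling at constant speed costs exactly $1$. The value under \eqref{e:moment} is therefore $1>\Ymin_0$.

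\section{Conclusion}

Under Assumptions \ref{a:vol} and \ref{a:finite} and $\F_{T-}=\F_T$, the two inequalities \eqref{e:two} both construct the minimal supersolution and solve the liquidation problem, for every power $r>1$. We have not reproved the PDE regularity results of \cite[Section 4]{APS}, which the solution of the control problem no longer needs. Nor do we decide whether $Q^*$ satisfies \eqref{e:moment} in particular diffusion models, or when the limit of $\Ymin$ at $T$ equals $\xi$.

\end{document}
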